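# COMPOSITIONAL TRAINING CAN NEED EXPONENTIALLY FEWER MINORITY EXAMPLES THAN CONVEX LOSSES FOR LINEAR AUC MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compositional training minimizes an AUC loss evaluated after a gradient step on the cross-entropy (CE) loss. It outperforms linear combinations of the two losses in experiments, but its existing guarantees concern only stationarity. We prove that its statistical advantage can be exponential. We consider linear scores in dimension $d$, a sub-Gaussian minority class, and a whitened majority class whose fourth moments single out an unknown orthogonal dictionary. We assume polynomially many majority examples and at most $d^{2/9}$ minority examples. With an accurately tuned inner step and a small margin, early-stopped gradient descent on the compositional objective then satisfies a sparse oracle inequality in the unknown dictionary. On two explicit problems it reaches a test AUC of $0.99$ from $O(\log d)$ minority examples. On the same problems, every linear combination of the CE and AUC losses has test AUC $1/2+o(1)$ with $o(d)$ minority examples. So does every nondegenerate convex loss of the scores, with any weight decay, when it is given the exact majority distribution. We also analyze the Hessian-free variant with $k$ inner steps. In its small-margin limit on a sparse coding problem, its averaged predictor attains a small AUC loss at a minority sample size of exactly the order $d^{2/(3^k+1)}$.

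## 1 INTRODUCTION

AUC maximization is used mainly on imbalanced data, where minority examples are the scarce resource. For this setting, Yuan et al. (2022) proposed compositional training, which solves

$$\min_w\ L_{\rm AUC}\big(w-\alpha\nabla L_{\rm AVG}(w)\big).\tag{1}$$

Here $L_{\rm AVG}$ is the CE loss with equal weights on all examples. In their experiments, (1) gives a higher test AUC than either loss alone, a tuned linear combination, and two-stage training. They call this effect "1+1>2" and interpret the inner step as feature purification.

Their convergence theorem does not explain the effect, and the minimizers of (1) cannot explain it either. If $L_{\rm AVG}$ is $L$-smooth and $\alpha<1/L$, the inner map is a bijection, so (1) has the same optimal predictors as the AUC loss. Any advantage has to come from the path taken during training. This leads to the question studied here:

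*Can composing the two losses learn from a sample on which no combination of them can?*

We show that it can, already for linear scores. On imbalanced data the CE gradient is determined by the majority class. An inner step of size close to $1/L$ cancels almost all of $w$ and leaves a cubic term given by the fourth moments of that class. This term cubes the coordinates of $w$ in the dictionary that generated the data. Gradient descent through the inner step therefore selects a few dictionary features, although it never estimates the dictionary. Our contributions are as follows.

- We prove a sparse oracle inequality for early-stopped, full-batch gradient descent on (1), with one inner step (Theorem 1). The rate is minimax optimal when each majority example uses $O(\log d)$ dictionary features. With a curvature-matched inner step it is also optimal for dense independent features. The theorem assumes whitened data, polynomially many majority examples, at most $d^{2/9}$ minority examples, a small margin, and an inner step tuned to inverse-polynomial accuracy.

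- We give two problems on which compositional training needs $O(\log d)$ minority examples while linear combinations need $\Omega(d)$ (Corollary 1 and Theorem 2). The lower bound holds on the same training set, for all weights and stopping times. It extends to minimizers of nondegenerate convex losses of the scores, computed with the exact majority distribution.

- We analyze two shortcuts used by Yuan et al. (2022): dropping the Hessian term and taking $k$ inner steps. In the small-margin limit on a sparse coding problem, the sample size needed for the averaged predictor to have a small AUC loss is of order $d^{1/2},d^{1/5},d^{1/14}$ for $k=1,2,3$ (Theorem 3).

## 2 RELATED WORK

**Compositional AUC Maximization.** Analyses of (1) and of related minimax problems bound the cost of finding a stationary point (Yuan et al., 2022; Liu et al., 2024; Zhang et al., 2026). Chen et al. (2026) explain CE warm-up through the optimization dynamics of pairwise losses. We know of no published sample complexity separation between (1) and a linear combination. The inner step comes from MAML (Finn et al., 2017). Known statistical benefits of meta-learning rely on many related tasks and a two-layer model (Saunshi et al., 2020; Collins et al., 2022), whereas we have one task and one layer.

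**Learning with Imbalanced Data.** Owen (2007) and Glasserman & Li (2021) describe linear classifiers when the majority class is infinite. Lyu et al. (2025) study overfitting to the minority class in high dimension. Rotation-invariant algorithms cannot exploit sparsity when the inputs are rotation invariant (Ng, 2004; Ghosh et al., 2026). That argument does not give our lower bound, because compositional training is itself rotation invariant.

**Implicit Sparsity and Dictionary Learning.** Early-stopped gradient descent recovers sparse vectors when the model is parameterized by coordinatewise powers in a known basis (Vaškevičius et al., 2019; Li et al., 2021). These are the results closest to Theorem 1. Our proof borrows the mirror descent view of such parameterizations (Amid & Warmuth, 2020) and their connection with inverse scale space flows and the Lasso (Osher et al., 2016; Pesme & Flammarion, 2023; Berthier, 2025). In our setting the basis is unknown and the coordinates are coupled.

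Cancelling the Gaussian part of a logistic-type gradient is the idea behind FastICA (Hyvärinen, 1999), from which we take the curvature-matched step. One can also learn a dictionary explicitly (Arora et al., 2015) and then fit a predictor on it (Raina et al., 2007). Our finding is that (1) exploits the dictionary without such a stage. Allen-Zhu & Li (2021) study a different purification effect, caused by adversarial training.

## 3 MINORITY SAMPLE COMPLEXITY OF COMPOSITIONAL TRAINING

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|z\|_M^2=z^\top Mz$, and $\|z\|_0$ for the number of nonzero entries. The restriction of $z$ to a set $Q$ of coordinates is $z_Q$, and $\sigma(t)=1/(1+e^{-t})$. The training set has $n$ positives $x_i^+\sim P_+$ and $N$ negatives $x_j^-\sim P_-$ in $\mathbb R^d$, all independent. The average over all $n+N$ examples is $\hat{\mathbb E}$. Constants $C$ may change from line to line and depend only on the parameter $K$ below. We write $a\lesssim b$ for $a\le Cb$, and we always assume $d\ge C$.

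**Losses.** The CE loss and the AUC square loss with margin $c$ are

$$L_{\rm AVG}(w)=\hat{\mathbb E}\log(1+e^{-yw^\top x}),\qquad L_{\rm AUC}(w)=\frac1{nN}\sum_{i,j}\big(c-w^\top(x_i^+-x_j^-)\big)^2 .$$

For an independent test pair, let ${\rm AUC}(u)=\Pr(u^\top x^+>u^\top x^-)$, with ties counted as one half. Let $R(u)=\mathbb E(1-u^\top(x^+-x^-))^2$, so that ${\rm AUC}(u)\ge1-R(u)$. We denote the minimizer of $R$ by $u^*$ and the excess risk by $\mathcal E(u)=R(u)-R(u^*)$.

**Assumption 1.** *Under $P_-$, we have $\mathbb Ex=0$, $\mathbb Exx^\top=I$ and $\mathbb E\|x\|^8\le Kd^4$. There are an orthogonal matrix $A=(a_1,\dots,a_d)$ and numbers $\kappa\ge1/K$, $\gamma\ge0$ and $\beta_j\in[1/K,1]$ such that*

$$\mathbb E(w^\top x)^4=\kappa\sum_j\beta_j^2(a_j^\top w)^4+3\gamma\|w\|^4\quad\text{for all }w.\tag{2}$$

**Assumption 2.** *Under $P_+$, the sub-Gaussian norm of $z^\top x$ is at most $K$ for every unit vector $z$.*

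Identity (2) holds with $\gamma=1$ whenever $A^\top x$ has independent standardized coordinates with excess kurtoses $\kappa\beta_j^2$. We use two concrete problems. In both, a negative is drawn from $\mathcal N(0,ADA^\top)$ with a fresh random diagonal matrix $D$.

- **Sparse coding (SC).** A uniformly random set of $r\le d/2$ diagonal entries of $D$ equals $\frac12+\frac d{2r}$, and the other entries equal $\frac12$. Thus a negative is a combination of $r$ features plus Gaussian noise. The positives follow $\mathcal N(20a_1,I)$.
- **Independent components (IC).** The diagonal entries of $D$ are independent and uniform on $\{\frac12,\frac32\}$. A positive is distributed as a negative shifted by $20a_1$.

Both problems satisfy the assumptions with a universal $K$, with $\beta_j=1$, $\gamma=\mathbb ED_{11}D_{22}$ and $\kappa=3(\mathbb ED_{11}^2-\gamma)$. For SC this gives $\gamma\le1$ and $\kappa=\frac{3d(d-r)}{4r(d-1)}\ge\frac d{3r}$. For IC it gives $\gamma=1$ and $\kappa=\frac34$. In both problems $u^*$ is a multiple of $a_1$ and $R(u^*)=1/201$.

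### 3.1 THE INNER STEP AS A CHANGE OF PARAMETERS

We first describe the mechanism informally. When $N\gg n$, the smoothness constant of $L_{\rm AVG}$ is close to $L=1/4$. Take $\alpha=4(1-\delta)$ with $\delta$ small, and let $h(w)=w-\alpha\nabla L_{\rm AVG}(w)$. Since $\sigma(t)=\frac12+\frac t4-\frac{t^3}{48}+O(|t|^5)$, identity (2) gives, in dictionary coordinates and for small $w$,

$$h(w)_j\approx\delta w_j+\frac{\kappa\beta_j^2}{12}w_j^3+\frac\gamma4\|w\|^2w_j.\tag{3}$$

The first term lets training leave the origin. The second amplifies coordinates that are already large, and this is the purification. The third treats all coordinates alike and competes with the second. Its relative strength is $\gamma d/\kappa$. When $\gamma=1$, it can be removed by matching $\alpha$ to the average curvature of the CE loss.

**Comparison with a linear combination.** The map $h$ is the gradient of the *difference* $\frac12\|w\|^2-\alpha L_{\rm AVG}(w)$, in which the quadratic terms nearly cancel. In a *sum* of convex losses they cannot cancel. On SC and IC, the majority class then shrinks almost all coordinates at comparable rates, so the sampling noise of the minority class is not removed.

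### 3.2 AN ORACLE INEQUALITY IN THE UNKNOWN DICTIONARY

---

**Algorithm 1** Gradient descent for compositional training

1. Require parameters $\delta,c,\eta,m$ and one of two inner step rules:
   - *fixed:* $\alpha(w)=4(1-\delta)$;
   - *matched:* $\alpha(w)=(1-\delta)/\hat{\mathbb E}\sigma'(w^\top x)$.
2. Let $h(w)=w-\alpha(w)\nabla L_{\rm AVG}(w)$ and $w_0=0$.
3. For $i=0,\dots,m-1$, set $w_{i+1}=w_i-\eta\nabla(L_{\rm AUC}\circ h)(w_i)$.
4. Return $\hat u=h(w_m)/c$.

---

With the fixed rule, Algorithm 1 is gradient descent on (1). It returns the model at which (1) evaluates the AUC loss. Dividing by $c$ does not change the ranking.

Set $\rho=\gamma d/\kappa$ for the fixed rule. For the matched rule, assume $\gamma=1$ and set $\rho=0$. In both cases let $\Lambda=\rho+\log d$.

**Theorem 1.** *There is a universal constant $p_0$ with the following property. Suppose Assumptions 1 and 2 hold, and*

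$$C\Lambda\le n\le d^{2/9},\qquad0<\delta\le d^{-p_0},\qquad N\ge\delta^{-6}.$$

*Choose $c,\eta,m$ as in (6) of Appendix A. Then, with probability at least $1-C/d$, Algorithm 1 satisfies*

$$\mathcal E(\hat u)\le C\min_{u\in\mathbb R^d}\Big\{\mathcal E(u)+\big(1+\|A^\top u\|_0\big)\frac{\rho+\log d}{n}\Big\}.\tag{4}$$

**Remark:** The parameters depend on neither $A$ nor the sparsity. With $\delta=d^{-p_0}$, the required numbers of negatives and iterations are polynomial in $d$. If $u^*$ uses $s\ge1$ features and $\rho=O(\log d)$, the bound is $O(s\log d/n)$. The following standard fact shows that knowing the dictionary would not improve this rate.

**Proposition 1.** *Fix $P_-$ satisfying Assumption 1, and let $1\le s\le\sqrt d$ and $n\ge s\log d$. For every estimator, even one given $A$ and $P_-$, there is $P_+=\mathcal N(\mu,I)$ with $\|\mu\|\le1$ and $\|A^\top u^*\|_0=s$ on which its expected excess risk is at least $s\log d/(Cn)$.*

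Taking $u=u^*$ in (4) and using ${\rm AUC}(\hat u)\ge1-\frac1{201}-\mathcal E(\hat u)$ gives the upper half of the separation.

**Corollary 1.** *Let $n\le d^{2/9}$, and take $\delta$, $N$ and the parameters as in Theorem 1. With probability at least $1-C/d$, we have ${\rm AUC}(\hat u)\ge0.99$ in each of the following cases:*

- *SC with the fixed rule and $n\ge C(r+\log d)$;*
- *IC with the matched rule and $n\ge C\log d$.*

### 3.3 LOWER BOUNDS FOR LINEAR COMBINATIONS AND CONVEX LOSSES

**Theorem 2.** *Consider SC or IC with $n\le d/C$ and $N\ge d^{p_1}$, where $p_1$ is a universal constant. Let $\varepsilon=\sqrt{(n+\log d)/d}$. With probability at least $1-C/d$, all of the following hold simultaneously.*

*(a) Let $w_0=0$ and $w_{t+1}=w_t-\nabla\mathcal L_t(w_t)$, where*

$$\mathcal L_t=\eta_tL_{\rm AUC}+\eta_t'L_{\rm AVG}+\tfrac{\lambda_t}2\|\cdot\|^2.$$

*The margins are arbitrary, and the weights are any nonnegative numbers with $2\eta_t+\eta_t'/4+\lambda_t\le1$. Then, whenever $w_t\ne0$,*

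$$\big|{\rm AUC}(w_t)-\tfrac12\big|\le C\varepsilon\,\frac{\max_{i\le t}\|w_i\|}{\|w_t\|}.$$

*(b) If in addition $\mathcal L_t$ does not depend on $t$ and is $1$-smooth, then every iterate has $|{\rm AUC}-\frac12|\le C\varepsilon$. The same bound holds for any minimizer of a combination with nonnegative weights that are not all zero.*

*(c) The bound $|{\rm AUC}(w)-\frac12|\le C\varepsilon$ holds at every local minimizer $(w,\vartheta)$ of every objective*

$$\mathbb E_{x\sim P_-}\,\ell\big(w^\top x;\ w^\top x_1^+,\dots,w^\top x_n^+,\ \vartheta\big)+\tfrac\lambda2\|w\|^2,\qquad\lambda\ge0.$$

*Here $\ell$, as a function of its first argument, is convex, has at most exponential growth, and is non-affine if $\lambda=0$. Its dependence on the other arguments is arbitrary.*

**Remark:** The weights in (a) include the step size, so the smoothness condition in (b) is the usual step size condition. Because the statements hold simultaneously, tuning on test data does not help. Part (c) covers intercepts, class weights, arbitrary weights on individual positives, and pairwise square, hinge, logistic and exponential losses. A two-stage method is covered by (b) if its AUC stage is run to convergence. If it is stopped early, (a) shows that it can succeed only after shrinking its weight vector by a factor of order $1/\varepsilon$. We do not exclude that case.

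## 4 THE HESSIAN TERM AND MULTIPLE INNER STEPS

In their experiments, Yuan et al. (2022) drop the Hessian term and use $k\in\{1,2,3\}$ inner steps. The full-batch form of this update is

$$w\leftarrow w-\eta\nabla L_{\rm AUC}(h^{k}(w)),$$

where $h^k$ is the $k$-fold composition of $h$. We study it with $\alpha=4$ and $N=\infty$, as the margin and the outer step tend to zero. In dictionary coordinates, define

$$F(u)=\frac1{2n}\sum_{i=1}^n(1-u^\top x_i^+)^2+\frac12\|u\|^2,\qquad P_0(v)_j=v_j\Big(\frac{\beta_j^2v_j^2}3+\frac\rho d\|v\|^2\Big),$$

where $\rho=\gamma d/\kappa$. For $N=\infty$ we have $L_{\rm AUC}(cu)=2c^2F(u)$ and $h(w)=\frac\kappa4P_0(w)+O(\|w\|^5)$.

Put $w=\epsilon v$ and $c=(\kappa/4)^{(3^k-1)/2}\epsilon^{3^k}$. Then $h^k(\epsilon v)/c\to P_0^k(v)$ locally uniformly as $\epsilon\to0$. The update becomes the Euler scheme, with step $2\eta c/\epsilon$, for

$$\dot v=-\nabla F(u),\qquad u=P_0^k(v),\qquad v(0)=0.\tag{5}$$

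Let $\bar u_T=\frac1T\int_0^Tu\,dt$ be the averaged predictor of this flow.

**Theorem 3.** *Fix $k\ge1$ and let $q=3^k+1$. Suppose Assumptions 1 and 2 hold with $\gamma d/\kappa\le K$. The flow (5) exists for all time, and the following hold with a constant $C_k$ depending only on $k$ and $K$.*

*(a) If $\|A^\top u^*\|_1\le B$ with $B>0$, then for some $T=T(B,d,n,k)$,*

$$\mathbb E\,\mathcal E(\bar u_T)\le C_kB\,d^{1/q}/\sqrt n.$$

*(b) On SC with $n\le d/C$, with probability at least $1-C/d$,*

$$R(\bar u_T)\ge1-C_k\sqrt n/d^{1/q}\quad\text{for all }T>0.$$

**Remark:** Recall that $R(0)=1$. On SC with bounded $r$, the AUC loss therefore passes from trivial to optimal at $n$ of order $d^{2/(3^k+1)}$. Each additional inner step lowers the exponent, but no fixed number of them matches one step with the exact gradient. Part (b) concerns the AUC loss of the averaged predictor and makes no claim about its AUC score.

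## 5 CONCLUSIONS

We have shown that composing the CE and AUC losses can reduce the number of minority examples from order $d$ to order $\log d$, on problems where adding the losses cannot. The inner step turns the fourth moments of the majority class into a preference for predictors that use few hidden features. Our guarantees are for linear scores on whitened data. They need a large polynomial number of majority examples and an accurately tuned inner step. Whether this mechanism accounts for the gains observed in deep networks remains open.

## A PROOF OF THEOREM 1

All methods considered commute with rotations, so we take $A=I$ in the appendices. Let

$$M=I+\mathbb E\,x^+x^{+\top},\qquad\hat M=\nabla^2F=I+\tfrac1n\textstyle\sum_ix_i^+x_i^{+\top}.$$

Then $\mathcal E(u)=\|u-u^*\|_M^2$, $\mathbb E\nabla F(u)=M(u-u^*)$, $I\preceq M\preceq CI$ and $\hat M\succeq I$.

Let $\tau\in(0,\frac12]$ be a sufficiently small constant depending on $K$. In this appendix, the constants hidden in $\lesssim$ do not depend on $\tau$. The parameters are

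$$T=\tau\sqrt{\frac n\Lambda},\quad\Gamma=dT,\quad\epsilon^2=\frac{4\delta}{(1-\delta)\kappa},\quad c=\delta\epsilon\Gamma,\quad m=\Big\lceil\frac T\delta\Big\rceil,\quad\eta=\frac T{2m\delta^2\Gamma}.\tag{6}$$

The lower bound on $n$ in the theorem is chosen so that $T\ge1$. Fix a minimizer $u^\circ$ of the right side of (4). Comparing it with $u=0$ gives $\mathcal E(u^\circ)\le\mathcal E(0)\le1$, and hence $\|u^\circ\|\le2$.

The proof uses four lemmas. The first two hold with high probability, and everything after them is deterministic.

**Lemma 1.** *With probability at least $1-C/d$, for all $Q\subseteq[d]$ and $z\in\mathbb R^d$,*

$$\|(\hat Mz)_Q\|^2\lesssim\Big(1+\frac{\min(|Q|\log d,\ d)}n\Big)\|z\|_{\hat M}^2,\tag{7}$$

*and $\|\nabla F(u^\circ)-M(u^\circ-u^*)\|_\infty\lesssim\sqrt{\log d/n}\le\tau/T$.*

*Proof of Lemma 1.* By Cauchy–Schwarz, $\|(\hat Mz)_Q\|^2\le\|\hat M_{QQ}\|\,\|z\|^2_{\hat M}$. For fixed $Q$, sub-Gaussianity gives $\|\hat M_{QQ}\|\lesssim1+(|Q|+t^2)/n$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2012, Remark 5.40). Apply this to every nonempty $Q$ with $t^2=3|Q|\log d$, and to $Q=[d]$ with $t^2=d$. The last claim follows from Bernstein's inequality, because each coordinate of $\nabla F(u^\circ)$ is an average of independent sub-exponential variables and $n\ge\log d$. $\square$

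Define the map $P$ and its Jacobian $J$ by

$$P(v)_j=v_j\Big(1+\frac\rho d\|v\|^2+\frac{\beta_j^2v_j^2}3\Big),\qquad J(v)={\rm diag}\Big(1+\frac\rho d\|v\|^2+\beta_j^2v_j^2\Big)+\frac{2\rho}dvv^\top.$$

Let $v(t)$, for $t\in[0,T]$, be the piecewise linear path with $v(iT/m)=w_i/\epsilon$. Put $u(t)=P(v(t))/\Gamma$ and $g(t)=-\nabla F(u(t))$. Statements about time derivatives hold almost everywhere.

**Lemma 2.** *With probability at least $1-C/d$, as long as the path has stayed in the ball $\|v\|\le\sqrt d$,*

$$\dot v=J(v)g+\xi,\qquad\|\xi\|\le1/d.\tag{8}$$

*If it stays there until time $T$, then $\|\hat u-u(T)\|\le1/d$.*

*Proof of Lemma 2.* All exponents written $O(1)$ are universal. Write $\mathcal O(z)$ for a function of $v$ that, together with its first derivative, is bounded by $z\,d^{O(1)}$ on the ball. Since $1/K\le\kappa\lesssim d^2$, both $\epsilon^2/\delta$ and $\delta/\epsilon^2$ are at most $d^{O(1)}$.

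By Chebyshev's and Markov's inequalities, the following hold with probability at least $1-C/d$:

- The first, second and fourth empirical moment tensors of the negatives are within $d^{O(1)}N^{-1/2}\le d^{O(1)}\delta^3$ of their expectations.
- The positives change the corresponding averages $\hat{\mathbb E}$ by at most $d^{O(1)}/N$.
- $\hat{\mathbb E}\|x\|^6\le d^{O(1)}$.

We have $\nabla L_{\rm AVG}(w)=\hat{\mathbb E}[(\sigma(w^\top x)-\frac12-\frac y2)x]$, and all derivatives of $\sigma$ are bounded. Taylor's formula and the gradient of (2) therefore give

$$\frac4\epsilon\,\partial_jL_{\rm AVG}(\epsilon v)=v_j-\frac{\epsilon^2}{12}\big(\kappa\beta_j^2v_j^3+3\gamma\|v\|^2v_j\big)+\mathcal O(\delta^2).$$

For the fixed rule, the choice of $\epsilon$ now yields

$$\hat P(v):=h(\epsilon v)/(\delta\epsilon)=P(v)+\mathcal O(\delta).$$

For the matched rule, the expansion $\sigma'(t)=\frac14-\frac{t^2}{16}+O(t^4)$ gives

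$$\alpha(\epsilon v)=4(1-\delta)\big(1+\delta\|v\|^2/\kappa+\mathcal O(\delta^2)\big).$$

This replaces $\gamma$ by $\gamma-1=0$, so again $\hat P=P+\mathcal O(\delta)$.

Write $L_{\rm AUC}(cu)=2c^2\hat F(u)$. The coefficients of the quadratics $\hat F$ and $F$ differ by at most $d^{O(1)}\delta^3$. In the variable $v$, an iteration of Algorithm 1 is

$$v\leftarrow v-2\eta\delta^2\Gamma\,\nabla\hat P(v)^\top\nabla\hat F\big(\hat P(v)/\Gamma\big),\qquad2\eta\delta^2\Gamma=T/m\le\delta.$$

On the ball, the direction of this step is within $\delta d^{O(1)}$ of the polynomial field $-J(v)\nabla F(P(v)/\Gamma)$. That field has norm and Lipschitz constant at most $d^{O(1)}$ there. Hence $\|\xi\|\le\delta d^{O(1)}$. Since $\hat u=\hat P(v(T))/\Gamma$, both claims follow for large $p_0$. $\square$

We next separate the small and large coordinates of $v$ and introduce a bounded variable $\theta$:

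$$b_0=\frac1d\sum_j\min(v_j^2,1),\qquad b_1=\frac1d\sum_j(v_j^2-1)_+,\qquad Q_t=\{j:|v_j(t)|>1\},$$

$$\omega=\sqrt{1+\rho b_0},\qquad\theta_j=\frac1{\beta_j}\arctan\frac{\beta_jv_j}\omega,\qquad\pi_j=\frac\pi{2\beta_j}.$$

Note that $|\theta_j|<\pi_j$, that $1\le\pi_j\lesssim1$, and that $\theta_j$ and $u_j$ have the same sign.

**Lemma 3.** *On $[0,T]$ the following hold.*

1. *$\|v\|^2\le d$, $\ 1\le\omega^2\le\frac32$, $\ |\dot\omega|\lesssim\tau/T$, $\ \|v\|\|g\|\lesssim d/T$, and $\frac{d}{dt}F(u)\le1/(4\Gamma d^2)$.*
2. *$\dot\theta=\omega g+\varphi$, where $|\varphi_j|\lesssim\frac\tau T(\pi_j-|\theta_j|)$.*
3. *$|\theta_j|\ge0.6$ for $j\in Q_t$, and $|Q_t|\lesssim T^2$.*
4. *$\sum_j(\pi_j-|\theta_j|)|u_j|+\sum_{j\notin Q_t}|u_j|\lesssim1/T$.*

*Proof of Lemma 3.* Consider the longest initial interval on which

$$b_0\le\frac1{2\Lambda},\qquad b_1\le\frac\tau{\Lambda T}.\tag{9}$$

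We prove the claims on this interval and show that both inequalities are strict there. By continuity, the interval is then $[0,T]$. From (9) we get $\|v\|^2\le d/\Lambda\le d$, $\omega^2\le\frac32$ and $\rho b_1\le\tau/T$. In particular (8) applies.

By (8),

$$\frac d{dt}F(u)=-\frac1\Gamma\langle Jg,Jg+\xi\rangle\le\frac{\|\xi\|^2}{4\Gamma}.$$

As $F(0)=\frac12$, it follows that $F(u)\le1$ and $\|u\|^2\le2$. Let $\tilde u$ be the minimizer of $F$. Then $g=\hat M(\tilde u-u)$ and $\|\tilde u-u\|_{\hat M}^2\le2F(u)\le2$. Thus (7) gives

$$\|g_Q\|^2\lesssim1+\frac{|Q|\log d}n,\qquad\|g\|_\infty\lesssim1,\qquad\frac{\|v\|(\|g\|+\|\xi\|)}d\lesssim\frac1{\sqrt{\Lambda n}}=\frac\tau{\Lambda T}.\tag{10}$$

In coordinates, (8) reads

$$\dot v_j=(\omega^2+\beta_j^2v_j^2+\rho b_1)g_j+\chi v_j+\xi_j,\qquad\chi=\frac{2\rho}d\langle v,g\rangle.$$

Here $|\chi|\lesssim\tau/T$ by (10), and $|\xi_j|\le1/d\le\tau/T$. Therefore

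$$|\dot b_0|\le\frac2d\sum_{|v_j|\le1}|v_j|\big(3|g_j|+|\chi||v_j|+|\xi_j|\big)\lesssim\frac\tau{\Lambda T}.$$

This gives $|\dot\omega|\lesssim\tau/T$ and $b_0\lesssim\tau/\Lambda$. So claim 1 holds, and the first inequality in (9) is strict.

Differentiating $\theta_j$ gives $\dot\theta_j=\omega g_j+\varphi_j$, with

$$\varphi_j=\frac{\omega(\rho b_1g_j+\chi v_j+\xi_j)-\dot\omega v_j}{\omega^2+\beta_j^2v_j^2},\qquad|\varphi_j|\lesssim\frac\tau T\cdot\frac1{1+|v_j|}.$$

The quantity $\pi_j-|\theta_j|=\beta_j^{-1}{\rm arccot}(\beta_j|v_j|/\omega)$ is within constant factors of $1/(1+|v_j|)$. This proves claim 2. It also shows that the left side of claim 4 is $\lesssim\Gamma^{-1}\sum_j(1+v_j^2)\le2/T$.

For $j\in Q_t$, concavity of $\arctan$ gives $|\theta_j|\ge\arctan(1/\omega)\ge0.6$. For small $\tau$ we have $\int_0^t|\varphi_j|\le0.1$, so $|\int_0^t\omega g_j|\ge\frac12$. Holding the set $Q=Q_t$ fixed and using (10),

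$$\frac{|Q|}4\le\Big\|\int_0^t\omega g_Q\Big\|^2\lesssim T^2\Big(1+\frac{|Q|\log d}n\Big)\le T^2+\tau^2|Q|.$$

For small $\tau$ this proves claim 3.

Finally, $|v_j|^3\lesssim\Gamma|u_j|$. By Hölder's inequality,

$$d\,b_1\le|Q_t|^{2/3}\Big(\sum_jv_j^6\Big)^{1/3}\lesssim(T^2\Gamma)^{2/3}=T^2d^{2/3}.$$

Hence $b_1\Lambda T/\tau\lesssim\tau^2n^{3/2}d^{-1/3}\le\tau^2$, where we used $n\le d^{2/9}$. So the second inequality in (9) is also strict. $\square$

We now compare the path with $u^\circ$. Let $\Delta=u-u^\circ$ and $\zeta=-\nabla F(u^\circ)$, so that $g=\zeta-\hat M\Delta$. Let $S$ consist of the support of $u^\circ$ and all $j$ with $|(M(u^\circ-u^*))_j|>\tau/T$. Put

$$s=1+\|u^\circ\|_0+(T/\tau)^2\|M(u^\circ-u^*)\|^2.$$

Then $|S|\le s$, and Lemma 1 gives

$$\|\zeta_S\|\lesssim\sqrt s/T,\qquad\|\zeta_{S^c}\|_\infty\lesssim\tau/T.\tag{11}$$

Define $\theta_j^\circ=\pi_j\,{\rm sign}(u_j^\circ)$, with ${\rm sign}(0)=0$, and

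$$V=\langle\theta^\circ-\theta,u^\circ\rangle\ge\sum_j(\pi_j-|\theta_j|)|u_j^\circ|\ge0.\tag{12}$$

**Lemma 4.** *We have $\int_0^TV\,dt\lesssim s$ and $|Q_T|\lesssim s$.*

*Proof of Lemma 4.* Let $U(t)=\int_0^t\omega\Delta$ and $Z(t)=\int_0^t(\omega\zeta+\varphi)$. By Lemma 3(2), $\theta=Z-\hat MU$. By (11), for small $\tau$,

$$\|Z_{S^c}\|_\infty\le0.1,\qquad\|\theta^\circ\|+\int_0^T\|\dot Z_S\|\lesssim\sqrt s.$$

For $j\in S$ we have $(\theta_j-\theta_j^\circ)u_j\ge-(\pi_j-|\theta_j|)|u_j|$. For $j\notin S$ the same product equals $\pi_j|u_j|-(\pi_j-|\theta_j|)|u_j|$. Lemma 3(4) therefore gives

$$\langle\theta-\theta^\circ,u\rangle\ge\|u_{S^c}\|_1-C/T.$$

It follows that

$$\begin{aligned}\frac d{dt}\frac12\|U\|_{\hat M}^2&=\omega\langle Z-\theta,\Delta\rangle\\&=\langle Z_S-\theta^\circ,\dot U\rangle+\omega\big(\langle Z_{S^c},u\rangle-\langle\theta-\theta^\circ,u\rangle-V\big)\\&\le\langle Z_S-\theta^\circ,\dot U\rangle-V+C/T.\end{aligned}$$

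Integrate, treating the first term by parts. For every $t\le T$ we obtain

$$\frac12\|U(t)\|_{\hat M}^2+\int_0^tV\lesssim\sqrt s\,\sup_{[0,T]}\|U\|+1.$$

Since $\hat M\succeq I$, this implies $\sup\|U\|_{\hat M}^2\lesssim s$ and $\int_0^TV\lesssim s$.

Let $Q=Q_T\setminus S$. For $j\in Q$, we have $|(\hat MU(T))_j|\ge|\theta_j|-|Z_j|\ge\frac12$. Also $|Q|\lesssim T^2\le n/\log d$. So (7) gives $|Q|\lesssim\|U(T)\|_{\hat M}^2\lesssim s$. $\square$

*Proof of Theorem 1.* Convexity gives $F(u)-F(u^\circ)\le\langle g,u^\circ\rangle-\langle g,u\rangle$. We integrate the two terms against $\omega$ over $[t_0,T]$. By Lemma 4, we can choose $t_0\le T/2$ with $V(t_0)\lesssim s/T$.

For the first term, Lemma 3(2) and (12) give

$$\omega\langle g,u^\circ\rangle=-\dot V-\langle\varphi,u^\circ\rangle\le-\dot V+CV/T.$$

Its integral is at most $V(t_0)+\frac CT\int_0^TV\lesssim s/T$.

For the second term, the identity $J(v)v=3P(v)-2v$ and (8) give

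$$3\Gamma\omega\langle g,u\rangle=\frac d{dt}\Big(\frac\omega2\|v\|^2\Big)-\frac{\dot\omega}2\|v\|^2+\omega\langle v,2g-\xi\rangle.$$

By Lemma 3(1), the integral of the right side has absolute value $\lesssim d$. Hence $|\int_{t_0}^T\omega\langle g,u\rangle|\lesssim1/T$.

Together, these bounds give $\int_{t_0}^T\omega\,(F(u)-F(u^\circ))\lesssim s/T$. Lemma 3(1) also gives $F(u(T))\le F(u(t))+T^{-2}$ for all $t\le T$. Since $\int_{t_0}^T\omega\ge T/2$, at time $T$ we have

$$\frac12\|\Delta\|_{\hat M}^2-\langle\zeta,\Delta\rangle=F(u)-F(u^\circ)\lesssim\frac s{T^2}.$$

Split $\langle\zeta,\Delta\rangle$ over $S\cup Q_T$ and its complement. By (11), Lemma 4 and Lemma 3(4),

$$\langle\zeta,\Delta\rangle\lesssim\frac{\sqrt s}T\|\Delta\|+\frac1{T^2}.$$

Therefore $\|\Delta(T)\|^2\lesssim s/T^2$. With Lemma 2 and the definition of $s$, we conclude that

$$\mathcal E(\hat u)\lesssim\mathcal E(u^\circ)+\frac s{T^2}+\frac1{d^2}\lesssim\frac1{\tau^2}\Big(\mathcal E(u^\circ)+(1+\|u^\circ\|_0)\frac\Lambda n\Big).\qquad\square$$

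*Proof of Proposition 1.* The sparse Varshamov–Gilbert bound gives $\exp(s\log d/C)$ binary vectors, each with $s$ ones, at pairwise Hamming distance at least $s/2$. Multiply them by $t=\sqrt{\log d/(C'n)}$ and use them as means $\mu$. They have a common norm, which is at most $1$. So the corresponding minimizers $u^*=\mu/(2+\|\mu\|^2)$ are at pairwise squared distance at least $st^2/18$. The pairwise Kullback–Leibler divergences between the laws of the sample are at most $nst^2=s\log d/C'$. For large $C'$, Fano's inequality and $\mathcal E(u)\ge\|u-u^*\|^2$ give the claim. $\square$

## B PROOF OF THEOREM 2

In both problems, $D$ takes finitely many values and satisfies $D\succeq\frac12I$, $\mathbb ED=I$ and ${\rm tr}\,D\le\frac32d$. Given the covariance matrices of a test pair, $w^\top(x^+-x^-)$ is Gaussian with mean $20\langle a_1,w\rangle$ and variance at least $\|w\|^2$. Hence

$$\big|{\rm AUC}(w)-\tfrac12\big|\lesssim|\langle a_1,w\rangle|/\|w\|\quad(w\ne0),\qquad{\rm AUC}(0)=\tfrac12.\tag{13}$$

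Let $\hat{\mathbb E}_-$ denote the average over the negatives. Let $X$ be the matrix with rows $x_1^+,\dots,x_n^+$ and $\sqrt N\,\hat{\mathbb E}_-x$. Write $X=(X_1,X')$, where $X_1$ is its first column.

**Lemma 5.** *With probability at least $1-C/d$, we have $\|X_1\|\lesssim\sqrt{n+\log d}$ and, for all $z$,*

$$\|X^\top z\|\lesssim\sqrt d\,\|z\|,\qquad d\,\|z\|\lesssim\|X'^\top z\|_1.$$

*In particular, the smallest singular value of $X'$ is at least $\sqrt d/C$. The same holds with the last row omitted.*

*Proof of Lemma 5.* Condition on the covariance matrices of all examples. The entries of $X$ are then independent Gaussians, centered outside the first column. Their variances lie in $[\frac12,\frac32]$. For the last row this holds with probability at least $1-1/d$, by Chebyshev's inequality. The two upper bounds are standard Gaussian norm bounds.

For a fixed unit $z$, the norm $\|X'^\top z\|_1$ has mean at least $(d-1)/\sqrt\pi$. By Gaussian concentration it exceeds $d/2$ with probability at least $1-e^{-d/C}$. By the operator norm bound it is $Cd$-Lipschitz in $z$. A union bound over a net of small constant mesh, which has $C^{n+1}$ points, finishes the proof. $\square$

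**Lemma 6.** *Let $\phi=\sigma-\frac12$. With probability at least $1-C/d$, we have $\|\hat{\mathbb E}_-xx^\top-I\|\le d^{-2}$ and*

$$\big\|(\hat{\mathbb E}_--\mathbb E_{P_-})\,\phi(w^\top x)x\big\|\le d^{-2}\min(1,\|w\|)\quad\text{for all }w.$$

*Proof of Lemma 6.* The first claim follows from Chebyshev's inequality. For $t\ge0$, let

$$Y(t)=\sup_{\|z\|=1}\big\|(\hat{\mathbb E}_--\mathbb E_{P_-})\,x\,{\rm sign}(z^\top x)\mathbb I_{[|z^\top x|>t]}\big\|.$$

Since $\phi$ is odd, the norm in the lemma is at most

$$\int_0^\infty\|w\|\,\sigma'(\|w\|t)\,Y(t)\,dt\le\min\Big(\sup Y,\ \|w\|\int_0^\infty Y\Big).$$

Each coordinate of the function defining $Y(t)$ is a fixed function times a difference of two halfspace indicators. Halfspaces have VC dimension $d+1$. The expected supremum is therefore at most $d^{O(1)}N^{-1/2}$ times the $L_2$ norm of an envelope (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).

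For fixed $t$, the envelope $\|x\|\mathbb I_{[\|x\|>t]}$ and the eighth moment bound give $\mathbb EY(t)\le d^{O(1)}N^{-1/2}(1+t)^{-3}$. Letting $t$ vary, with envelope $\|x\|$, gives $\mathbb E\sup Y\le d^{O(1)}N^{-1/2}$. Markov's inequality proves the claim for large $p_1$. $\square$

*Proof of Theorem 2.* We work on the events of Lemmas 5 and 6.

**(a)** Up to vectors in the row space of $X$,

$$\nabla L_{\rm AUC}(w)=2\,\hat{\mathbb E}_-[xx^\top]w,\qquad\nabla L_{\rm AVG}(w)=\frac N{n+N}\hat{\mathbb E}_-[\phi(w^\top x)x].$$

Let $G(b)=\mathbb E\sigma'(\sqrt b\,\mathsf g)$, where $\mathsf g$ is standard normal. By Stein's identity,

$$\mathbb E_{P_-}[\phi(w^\top x)x]=\mathbb E[G(w^\top Dw)D]\,w.$$

The function $G$ is nonincreasing and at most $\frac14$. The function $\sqrt b\,G(b)=(2\pi)^{-1/2}\int\sigma'(t)e^{-t^2/(2b)}dt$ is nondecreasing. Moreover $w^\top Dw\ge\|w\|^2/2$ always, and $w^\top Dw\le2\|w\|^2$ with probability at least $\frac12$. So every diagonal entry of $\mathbb E[G(w^\top Dw)D]$ lies between $\frac14G(2\|w\|^2)$ and $2G(2\|w\|^2)$. We also have $\min(1,\|w\|)\lesssim\|w\|\,G(2\|w\|^2)$.

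By Lemma 6, the update can now be written as

$$w_{t+1}=(I-H_t)w_t+\xi_t+X^\top z_t.$$

Here $H_t$ is diagonal with first entry $\psi_t\in[0,1]$, and

$$\|H_t-\psi_tI\|\le7\psi_t,\qquad\|\xi_t\|\lesssim d^{-2}\psi_t\|w_t\|.$$

Lemma 5 provides a vector $y$ with $\langle a_1,y\rangle=0$, $Xy=X_1$ and $\|y\|\lesssim\varepsilon$. The vector $f=a_1-y$ is orthogonal to the rows of $X$. Hence

$$\langle f,w_{t+1}\rangle=(1-\psi_t)\langle f,w_t\rangle+\langle y,(H_t-\psi_tI)w_t\rangle+\langle f,\xi_t\rangle.$$

It follows that

$$|\langle f,w_{t+1}\rangle|\le(1-\psi_t)|\langle f,w_t\rangle|+C\psi_t\varepsilon\|w_t\|.$$

By induction, $|\langle f,w_t\rangle|\le C\varepsilon\max_{i\le t}\|w_i\|$. Since $a_1=f+y$, a bound of the same form holds for $|\langle a_1,w_t\rangle|$. Now (13) proves (a).

**(b)** For a convex $1$-smooth $\mathcal L$, the values $\mathcal L(w_i)$ are nonincreasing, and for every $z$,

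$$\|w_{i+1}-z\|^2\le\|w_i-z\|^2-2\big(\mathcal L(w_{i+1})-\mathcal L(z)\big).$$

Taking $z=w_t$ gives $\|w_i-w_t\|\le\|w_0-w_t\|$ for $i\le t$. So $\max_{i\le t}\|w_i\|\le2\|w_t\|$, and $|\langle a_1,w_t\rangle|\lesssim\varepsilon\|w_t\|$.

The negatives affinely span $\mathbb R^d$ almost surely, so every nonzero combination is strictly convex. If it has a minimizer, gradient descent with a small step converges to it, and the last inequality passes to the limit.

**(c)** Let $(w,\vartheta)$ be a local minimizer with $w\ne0$. Freeze all arguments of $\ell$ except the first at their values at this point, and let $\Psi(b)=\mathbb E\ell(\sqrt b\,\mathsf g)$. The function $\Psi$ is smooth for $b>0$, and

$$\Psi'(b)=\frac{\mathbb E[\mathsf g\,\ell'(\sqrt b\,\mathsf g)]}{2\sqrt b}\ge0,$$

with strict inequality unless $\ell$ is affine.

On the affine subspace where the scores of the positives are fixed, the objective equals $\mathbb E\Psi(w^\top Dw)+\frac\lambda2\|w\|^2$. At a local minimizer, the gradient of this function lies in the span of the positives. Thus, for some $z$,

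$$Hw=X^\top z,\qquad H=2\,\mathbb E[\Psi'(w^\top Dw)D]+\lambda I.$$

Let $\psi=2\,\mathbb E\Psi'(w^\top Dw)+\lambda>0$. The matrix $H$ is diagonal, with $H\succeq\frac\psi2I$ and ${\rm tr}\,H\le\frac32d\psi$. Two applications of Cauchy–Schwarz, together with Lemma 5, give

$$d^2\|z\|^2\lesssim\|Hw\|_1^2\le({\rm tr}\,H)\,w^\top Hw\le({\rm tr}\,H)\|w\|\|X^\top z\|\lesssim d^{3/2}\psi\|w\|\|z\|.$$

Hence $\|z\|\lesssim\psi\|w\|/\sqrt d$. The first coordinate of $Hw=X^\top z$ then gives

$$|\langle a_1,w\rangle|\le2\|X_1\|\|z\|/\psi\lesssim\varepsilon\|w\|.$$

By (13), this proves (c). $\square$

## C PROOF OF THEOREM 3

Constants in this appendix may also depend on $k$. Let $p=q/(q-1)$. The argument follows that of Lemma 4, with the $\ell_p$ norm in place of the $\ell_1$ norm. It does not require $P_0^k$ to be a gradient map.

**Lemma 7.** *If $u=P_0^k(v)$, then $\|v\|_q^q+\|u\|_p^p\lesssim\langle v,u\rangle$.*

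*Proof of Lemma 7.* The map $P_0$ preserves signs, and $|v_j|^3\lesssim|P_0(v)_j|$. Iterating gives $\|v\|_q^q\lesssim\langle v,u\rangle$.

For $b\ge1$, Hölder's inequality gives

$$\|v\|^2/d\le d^{-2/(3b)}\|v\|_{3b}^2,\qquad\|v\|_b\le d^{2/(3b)}\|v\|_{3b}.$$

Hence $\|P_0(v)\|_b\le(\frac13+\rho)\|v\|_{3b}^3$. Iterate this bound, using $\rho\le K$ and $3^kp=q$. The result is $\|u\|_p\lesssim\|v\|_q^{q-1}$, that is, $\|u\|_p^p\lesssim\|v\|_q^q$. $\square$

*Proof of Theorem 3.* For any vector $u^\circ$, put $\zeta=-\nabla F(u^\circ)$ and $U(t)=\int_0^t(u-u^\circ)$. Since $F$ is quadratic, (5) gives $v=t\zeta-\hat MU$. By Lemma 7 and Young's inequality,

$$\frac d{dt}\frac12\|U\|_{\hat M}^2=\langle t\zeta-v,u-u^\circ\rangle\le-\frac1C\|u\|_p^p+C\big(\|t\zeta\|_q^q+\|u^\circ\|_p^p\big).$$

So $U$ and $v$ are bounded on bounded time intervals, and the flow exists for all time. Integrating, and using $\hat M\succeq I$ and Jensen's inequality, we obtain

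$$T\|\bar u_T-u^\circ\|^2+\|\bar u_T\|_p^p\lesssim T^q\|\zeta\|_q^q+\|u^\circ\|_p^p.\tag{14}$$

**(a)** Take $u^\circ=u^*$, so that $\|u^\circ\|_p\le B$. Each $\zeta_j$ is an average of $n$ independent centered sub-exponential variables. Hence $\mathbb E\|\zeta\|_q^q\lesssim z^q$, where $z=d^{1/q}/\sqrt n$. By (14),

$$\mathbb E\,\mathcal E(\bar u_T)\lesssim T^{q-1}z^q+B^p/T.$$

For $T=B^{p/q}/z$, both terms equal $Bz$.

**(b)** Take $u^\circ=\tilde u$, the minimizer of $F$, so that $\zeta=0$. By Lemma 5 with the last row omitted, there is a vector $u'$ with $u'^\top x_i^+=1$ for all $i$ and $\|u'\|^2\lesssim n/d$. Therefore

$$\|\tilde u\|^2\le2F(\tilde u)\le2F(u')=\|u'\|^2\lesssim n/d.$$

Since $p\le2$, inequality (14) gives, for every $T>0$,

$$\|\bar u_T\|\le\|\bar u_T\|_p\lesssim\|\tilde u\|_p\le d^{1/p-1/2}\|\tilde u\|\lesssim\sqrt n\,d^{-1/q}.$$

On SC we have $R(u)\ge1-40\|u\|$ for every $u$, which completes the proof. $\square$
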